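\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\CW}{C_{\mathrm{WT}}}
\newcommand{\Gout}{G^{\mathrm{eff}}_{\mathrm{out}}}
\newcommand{\Gin}{G^{\mathrm{eff}}_{\mathrm{in}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}
\title{Short Proofs of the Bounds for Secure Joint Source-Channel Coding with Sequential Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the outer and inner bounds of Ghourchian, Oechtering, and Skoglund for sending a finite-alphabet IID source sequentially over a discrete memoryless wiretap channel, under cumulative rate and leakage constraints. The outer bound follows from one telescoping sum, which yields affine majorants of the effective rate profile. No rates are sorted and no discretized envelope is formed. The inner bound follows by passing a single bit string through expurgated wiretap codes. The outer bound is proved in its original generality. The inner bound is proved for randomized encoders, an asymptotic leakage constraint, and a finite-valued distortion measure. The original argument also relies on these three conventions, and we show that none of them can be dropped in general.
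\end{abstract}

\section{Introduction}
A transmitter observes an \emph{independent and identically distributed} (IID) source one sub-block at a time. After each sub-block it may use a wiretap channel a prescribed number of times. The receiver reconstructs the source at the end. The eavesdropper listens throughout, and its information about the source must stay below a prescribed curve. Ghourchian, Oechtering, and Skoglund \cite{GOS23} proved outer and inner bounds for this problem. Both bounds integrate the distortion-rate function along the slope of the concave envelope of an effective rate profile. This paper gives simpler proofs of both.

The problem joins rate-distortion theory \cite{Shannon59} to the wiretap channel \cite{Wyner75,CK78}. Its noiseless version was solved in \cite{GSOS21}. The proofs in \cite{GOS23} build on that work, and we know of no others. Their converse derives two families of inequalities for the rates of the sub-blocks, then sorts and pads these rates and compares them with a discretized profile. Two further steps, imported from \cite{GSOS21}, use majorization to reach the integral. Their achievability proof uses a rate-reshaping lemma from \cite{GSOS21}, and a dithering and derandomization argument for non-uniform messages.

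Our main simplification is to bound the average of $\min\{I(X_t;\hat X_t),s\}$ for one threshold $s$ at a time. The bound says that a certain line of slope $s$ lies above the effective profile. The line then lies above the envelope too, and integrating over $s$ finishes the converse. The only information inequality needed comes from one telescoping sum, which handles both the secrecy capacity and the channel capacity. For achievability, we use codes that control the leakage of every individual message, so the joint law of the messages plays no role.

The tools are classical. The telescoping form of the Csisz\'ar sum identity is due to Kramer \cite{Kramer11} and was applied to wiretap channels in \cite{HK14}. Testing convex inequalities on functions with one corner goes back to Hardy, Littlewood, and P\'olya \cite{HLP29}. The optimality of concave envelopes under cumulative constraints is the taut-string principle \cite{Veinott71,AS16}. An affine criterion for piecewise linear rate-distortion functions appears in \cite[Examples 1 and 2]{GSOS21} as a consequence of the general theorem; we argue in the opposite direction. Expurgation of wiretap codes is standard; see, e.g., \cite{HM16}. The architecture of our code, namely separation with postponed transmission of bits, is that of \cite{GOS23,GSOS21}.

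Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:main} states the bounds. Section~\ref{sec:lemmas} collects two textbook coding theorems and three elementary lemmas. Section~\ref{sec:proofs} proves the bounds, and Section~\ref{sec:conclusion} concludes. No result of \cite{GOS23} or \cite{GSOS21} is used.

\emph{Notations}: We write $x_a^b=(x_a,\ldots,x_b)$, which is empty if $a>b$, and $x^b=x_1^b$. Also, $y^+=\max\{y,0\}$, and $\KL(\cdot\|\cdot)$ is relative entropy. PMF stands for probability mass function. Information is measured in bits.

\section{Problem Statement and Definitions}\label{sec:problem}
The source $X_1,X_2,\ldots$ is IID with PMF $p(x)$ and finite support $\mathcal X$. The reconstruction alphabet $\hat{\mathcal X}$ is arbitrary, and $d\colon\mathcal X\times\hat{\mathcal X}\to[0,\infty]$ is a distortion measure. The wiretap channel $p(v,z|u)$ is memoryless, has finite alphabets, and has no feedback. The receiver sees $V$ and the eavesdropper sees $Z$.

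\begin{definition}[Regular functions]
A function $F\colon[0,1]\to[0,\infty)$ is \emph{regular} if it is non-decreasing and right-continuous, and $F(0)=0$.
\end{definition}

We fix two regular functions: the \emph{cumulative rate distribution function} (CRDF) $G$, which counts channel uses, and the \emph{cumulative leakage function} (CLF) $L$.

\begin{definition}[$(G,k,n)$-codes]\label{def:code}
Put
\[
N=nk,\qquad r_i=G\left(\tfrac ik\right)-G\left(\tfrac{i-1}k\right),\qquad m_i=\sum_{j=1}^i\lfloor Nr_j\rfloor .
\]
A \emph{$(G,k,n)$-code} has $k$ encoders and one decoder. Encoder $i$ computes the channel inputs $U_{m_{i-1}+1}^{m_i}$ from $X^{in}$ and a private random variable $S_i$. The source, the channel noise, and $S_1,\ldots,S_k$ are mutually independent. The decoder computes $\hat X^N$ from $V^{m_k}$.
\end{definition}

\begin{definition}[Achievability]\label{def:ach}
The CRDF $G$ is \emph{achievable} with CLF $L$ and distortion $\bar d$ if, for every $k$, there is a sequence of $(G,k,n)$-codes with
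\begin{align}
\limsup_{n\to\infty}\frac1N\sum_{t=1}^N\E\, d(X_t,\hat X_t)&\le\bar d,\label{eq:dist}\\
\limsup_{n\to\infty}\frac1N I(X^{in};Z^{m_i})&\le L\left(\tfrac ik\right),\qquad i=1,\ldots,k.\label{eq:leak}
\end{align}
\end{definition}

The definitions printed in \cite{GOS23} have deterministic encoders and impose \eqref{eq:leak} at every $n$. Such codes are a special case of ours, so Theorem~\ref{thm:out} below covers them. The achievability proof in \cite{GOS23}, however, uses randomized wiretap codes and establishes only the limit \eqref{eq:leak}. Remark~\ref{rem:conv} shows that the inner bound has to be read in this way.

\section{Main Results}\label{sec:main}
Let $D$ be the distortion-rate function of the source (Definition~\ref{def:D}). As in \cite{GOS23}, we assume throughout that $D$ is bounded, that is, $D(0)<\infty$. Let
\[
C=\max_{p(u)}I(U;V),\qquad \CW=\max_{p(w,u)}\big[I(W;V)-I(W;Z)\big],
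\]
where $W\to U\to(V,Z)$ is a Markov chain. Then $0\le\CW\le C$. For a regular $F$, the concave envelope (Definition~\ref{def:env}) is written $\hat F$.

The outer bound comes first.

\begin{theorem}[{\cite[Theorem 1]{GOS23}}]\label{thm:out}
Let
\[
\Gout(\alpha)=\max\Big\{\CW G(\alpha),\ CG(\alpha)-\sup_{\beta\in[0,1]}\big((C-\CW)G(\beta)-L(\beta)\big)\Big\}.
\]
If $G$ is achievable with CLF $L$ and distortion $\bar d$, then
\begin{equation}\label{eq:out}
\int_0^1D\bigg(\frac{\mathrm d\hat G^{\mathrm{eff}}_{\mathrm{out}}}{\mathrm d\alpha}(\alpha)\bigg)\ud\alpha\le\bar d .
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:out}.
\end{proof}

The inner bound is stated in terms of rate-leakage pairs (Definition~\ref{def:pair}).

\begin{theorem}[{\cite[Theorem 2]{GOS23}}]\label{thm:in}
Let $d$ be finite-valued. Let $0\le C_1\le C_2$ and $\ell>0$ be such that every pair $(R,R_L)$ with
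\begin{equation}\label{eq:region}
0\le R<C_2,\qquad R_L>\ell(R-C_1)^+
\end{equation}
is achievable for the wiretap channel, and let
\[
\Gin(\alpha)=\max\Big\{C_1G(\alpha),\ C_2G(\alpha)-\sup_{\beta\in[0,1]}\big((C_2-C_1)G(\beta)-L(\beta)/\ell\big)\Big\}.
\]
If
\begin{equation}\label{eq:in}
\int_0^1D\bigg(\frac{\mathrm d\hat G^{\mathrm{eff}}_{\mathrm{in}}}{\mathrm d\alpha}(\alpha)\bigg)\ud\alpha\le\bar d ,
\end{equation}
then $G$ is achievable with CLF $L$ and distortion $\bar d$ in the sense of Definition~\ref{def:ach}. If moreover $L>0$ on $(0,1]$, the codes can be chosen to satisfy the leakage bound in \eqref{eq:leak} at every $n$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:in}.
\end{proof}

Both suprema are non-negative, as $\beta=0$ shows, so both effective profiles are regular. The bounds meet when one distribution attains both capacities.

\begin{corollary}[{\cite[Corollary 1]{GOS23}}]
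Let $d$ be finite-valued, and suppose that some $p(w,u)$ has $I(W;V)=C$ and $I(W;V)-I(W;Z)=\CW$. Then $G$ is achievable with CLF $L$ and distortion $\bar d$ if and only if \eqref{eq:out} holds.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:wt}, we may take $(C_1,C_2,\ell)=(\CW,C,1)$ in Theorem~\ref{thm:in}. Then $\Gin=\Gout$.
\end{proof}

\begin{remark}[The conventions in Theorem~\ref{thm:in} are needed]\label{rem:conv}
Take a uniform binary source, $G(\alpha)=\alpha$, and $k=1$. In (a) and (b), let $d$ be Hamming distortion, $L=0$, and $V=U\in\{0,1\}$, and let $Z$ be $U$ erased with probability $1/2$. With $(C_1,C_2,\ell)=(1/2,1,1)$, the theorem promises distortion $D(1/2)<1/2$.

(a) \emph{Randomization.} If $A$ is a set of positions, then $H(U_A)\ge\sum_{t\in A}H(U_t|U^{t-1})$. Averaging over the unerased set shows that a deterministic encoder has $I(X^n;Z^n)=I(U^n;Z^n)\ge\frac12H(U^n)$. So \eqref{eq:leak} forces $I(X^n;\hat X^n)=o(n)$, and the distortion tends to $1/2$.

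(b) \emph{The limit in \eqref{eq:leak}.} With probability $2^{-n}$ nothing is erased, so every encoder has $I(X^n;Z^n)\ge2^{-n}I(X^n;V^n)$. Leakage exactly zero therefore forces distortion $1/2$.

(c) \emph{Finite distortion.} The problem statement of \cite{GOS23} allows $d=\infty$, although its Definition~7 of $D$ does not. Let $d(x,x)=0$, $d(x,\mathsf e)=1$, and $d(x,1-x)=\infty$, so that $D(R)=(1-R)^+$. Let $p(v|u)$ be a binary symmetric channel with $0<C<1$, let $Z$ be constant, and let $L=G$. With $(C_1,C_2,\ell)=(0,C,1)$, the integral in \eqref{eq:in} is $1-C$. But every pair $(x^n,v^n)$ has positive probability. A decoder with finite expected distortion must always output $\mathsf e$, and so has distortion $1$.
\end{remark}

\section{Useful Definitions and Lemmas}\label{sec:lemmas}
\begin{definition}[Envelope]\label{def:env}
The \emph{envelope} $\hat F$ of a regular $F$ is the least concave function on $[0,1]$ with $\hat F\ge F$.
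\end{definition}

\begin{definition}[Distortion-rate function]\label{def:D}
For $R\ge0$, $D(R)$ is the infimum of $\E\,d(X,\hat X)$ over all $\hat X$ with finitely many values and $I(X;\hat X)\le R$.
\end{definition}

It is standard that $D$ is non-increasing, convex, and continuous on $[0,\infty)$.\footnote{Convexity follows by mixing test channels and gives continuity on $(0,\infty)$. For continuity at $0$, put $\gamma(\hat x)=\min_x p(x|\hat x)/p(x)$. Then $\E\,d(X,\hat X)\ge D(0)\,\E\,\gamma(\hat X)$, and Pinsker's inequality gives $\E\,\gamma(\hat X)\ge1-O(\sqrt R)$ when $I(X;\hat X)\le R$.}

\begin{definition}[Rate-leakage pairs]\label{def:pair}
A pair $(R,R_L)$ is \emph{achievable} for the wiretap channel if there are codes of each length $m$, with randomized encoders and at least $2^{mR}$ messages, such that for a uniform message $M$ the error probability tends to $0$ and $\limsup_m\frac1mI(M;Z^m)\le R_L$.
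\end{definition}

We quote two coding theorems. The second is needed only for the corollary and the examples.

\begin{theorem}[Lossy source coding {\cite[Theorem 3.5]{EK11}}]\label{thm:rd}
Let $d$ be finite-valued, $R\ge0$, and $\epsilon>0$. Let $B_n\ge0$ be integers with $B_n/n\to R$. For all large $n$, there is a deterministic $B_n$-bit code for $X^n$ with expected per-letter distortion at most $D(R)+\epsilon$. Its reconstruction letters lie in a finite set that does not depend on $n$.
\end{theorem}

This is the finite-alphabet theorem applied to a test channel with $I(X;\hat X)<R$ and distortion below $D(R)+\epsilon$. For $R=0$, a constant reconstruction suffices.

\begin{theorem}[Wiretap coding {\cite{CK78}, \cite[Theorem 22.2]{EK11}}]\label{thm:wt}
For any $p(w,u)$, every pair with $0\le R<I(W;V)$ and $R_L>\big(R-I(W;V)+I(W;Z)\big)^+$ is achievable.
\end{theorem}

The first lemma is all that we need to know about envelopes.

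\begin{lemma}\label{lem:env}
Let $F$ be regular.
\begin{enumerate}
\item[(i)] We have $\hat F(1)=F(1)$ and $\hat F(\alpha)=\int_0^\alpha f$, where the right derivative $f$ of $\hat F$ is non-negative and non-increasing on $(0,1)$.
\item[(ii)] If $s>0$ and $J\le s\alpha+F(1)-F(\alpha)$ for all $\alpha\in[0,1]$, then $J\le\int_0^1\min\{f(\alpha),s\}\ud\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $0<\delta\le1$, the affine functions $F(1)$ and $F(\delta)+\alpha F(1)/\delta$ lie above $F$, hence above $\hat F$. Concavity gives $\hat F(\alpha)\ge\alpha F(1)$. Since $F(\delta)\to0$ as $\delta\to0$, it follows that $\hat F$ is continuous at both endpoints, vanishes at $0$, and attains its maximum $F(1)$ at $1$. The claim follows from concavity.

(ii) The affine function $s\alpha+F(1)-J$ lies above $F$, hence above $\hat F$. Choose $\alpha\in[0,1]$ with $f\ge s$ on $(0,\alpha)$ and $f\le s$ on $(\alpha,1)$. Then
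\[
J\le s\alpha+\hat F(1)-\hat F(\alpha)=\int_0^1\min\{f,s\}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mix}
There is a $\sigma$-finite measure $\mu$ on $(0,\infty)$ such that
\[
D(0)-D(R)=\int\min\{R,s\}\,\mu(\mathrm ds)\qquad\text{for all }R\ge0.
\]
\end{lemma}
\begin{proof}
Since $D$ is convex and bounded, the negative $-D'_+$ of its right derivative is right-continuous on $(0,\infty)$ and decreases to $0$. Define $\mu$ by $\mu((y,\infty))=-D'_+(y)$. By continuity, $D(0)-D(R)=\int_0^R\mu((y,\infty))\ud y$. Now apply Tonelli's theorem.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $(R,R_L)$ be achievable and $\epsilon>0$. For all large $m$, there are a code of length $m$ with at least $2^{mR-O(1)}$ messages and a PMF $q$ on $\mathcal Z^m$ such that
\[
\KL(p_{Z^m|M=w}\,\|\,q)\le m(R_L+\epsilon)\qquad\text{for every message }w,
\]
and the maximal error probability tends to $0$ as $m\to\infty$.
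\end{lemma}
\begin{proof}
Take the codes of Definition~\ref{def:pair}, with average error probability $e_m\to0$, and let $q$ be the law of $Z^m$. The average of the divergence over $w$ is $I(M;Z^m)$, which is at most $m(R_L+\epsilon/2)$ for large $m$. By Markov's inequality, a fraction at least $\epsilon/(2R_L+2\epsilon)$ of the messages satisfy the divergence bound, and a fraction at most $\sqrt{e_m}$ have error probability above $\sqrt{e_m}$. Keep the messages that pass both tests. They form a fraction bounded away from $0$.
\end{proof}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:out}}\label{sec:out}
Write $F=\Gout$, $f=\hat F'$, $\Delta=C-\CW$, and $c=\sup_\beta(\Delta G(\beta)-L(\beta))$. Since $c\le\Delta G(1)$, we have $F(1)=CG(1)-c$. For a given code, put $\rho_t=I(X_t;\hat X_t)$. The proof has three steps.

\medskip\noindent\textbf{Step 1: One information inequality.}
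For every $(G,k,n)$-code and all $i,j\in\{0,\ldots,k\}$, we claim that
\begin{equation}\label{eq:tail}
\sum_{t=in+1}^N\rho_t\le C(m_k-m_i)-\Delta(m_j-m_i)^++I(X^{jn};Z^{m_j}).
\end{equation}
We pass from the eavesdropper's observations to the receiver's, one symbol at a time. Let
\[
h_t=I\big(X^N;V^t,Z_{t+1}^{m_j}\,\big|\,X^{in}\big),\qquad m_i\le t\le m_k .
\]
For $t>m_i$, put $T=(X^{in},V^{t-1},Z_{t+1}^{m_j})$. The chain rule gives
\[
h_t-h_{t-1}=
\begin{cases}
I(X^N;V_t|T)-I(X^N;Z_t|T)\le\CW,& t\le m_j,\\
I(X^N;V_t|T)\le C,& t>m_j.
\end{cases}
\]
The inequalities hold because, given any value of $T$, the variables $X^N\to U_t\to(V_t,Z_t)$ form a Markov chain whose last link is $p(v,z|u)$. Summing over $t$, we get
\[
h_{m_k}-h_{m_i}\le C(m_k-m_i)-\Delta(m_j-m_i)^+ .
\]
At the upper end, the source is IID and $\hat X_t$ is a function of $V^{m_k}$, so
\[
h_{m_k}=\sum_{t=in+1}^N\big[H(X_t)-H(X_t|X^{t-1},V^{m_k})\big]\ge\sum_{t=in+1}^N\rho_t .
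\]
At the lower end, $V^{m_i}$ is determined by $X^{in}$, by $S_1,\ldots,S_i$, and by the noise up to time $m_i$. Given $X^{in}$, it is therefore independent of $(X^N,Z_{m_i+1}^{m_j})$. Hence
\[
h_{m_i}=I\big(X^N;Z_{m_i+1}^{m_j}\,\big|\,X^{in}\big)\le I(X^N;Z^{m_j})=I(X^{jn};Z^{m_j}),
\]
where the last equality is causality of the encoders. This proves \eqref{eq:tail}.

\medskip\noindent\textbf{Step 2: Truncation.}
For each $k$, choose $n\ge k$ and a $(G,k,n)$-code that meets the bounds in \eqref{eq:dist} and \eqref{eq:leak} to within $1/k$. Note that $|m_i/N-G(i/k)|\le1/n\le1/k$ for all $i$. For $s>0$, let
\[
J_k(s)=\frac1N\sum_{t=1}^N\min\{\rho_t,s\},\qquad J(s)=\limsup_{k\to\infty}J_k(s).
\]
Fix $\alpha,\beta\in[0,1]$ and take $i=\lceil k\alpha\rceil$ and $j=\lceil k\beta\rceil$. Bound the terms with $t\le in$ by $s$, and the others by \eqref{eq:tail}. Since $G$ and $L$ are right-continuous, letting $k\to\infty$ gives
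\[
J(s)-s\alpha\le C\big(G(1)-G(\alpha)\big)-\Delta\big(G(\beta)-G(\alpha)\big)^++L(\beta).
\]
First take $\beta=0$. Then, separately, use $y^+\ge y$ and take the infimum over $\beta$. This gives, respectively,
\[
J(s)-s\alpha\le F(1)-\big(CG(\alpha)-c\big),\qquad J(s)-s\alpha\le F(1)-\CW G(\alpha).
\]
Together these say that $J(s)\le s\alpha+F(1)-F(\alpha)$. As $\alpha$ was arbitrary, Lemma~\ref{lem:env}(ii) yields
\begin{equation}\label{eq:J}
J(s)\le\int_0^1\min\{f(\alpha),s\}\ud\alpha .
\end{equation}

\noindent\textbf{Step 3: Integration over $s$.}
By Definition~\ref{def:D}, $\E\,d(X_t,\hat X_t)\ge D(\rho_t)$. Therefore
\begin{align*}
D(0)-\bar d
&\le\limsup_{k\to\infty}\frac1N\sum_{t=1}^N\big(D(0)-D(\rho_t)\big)
\overset{(a)}{=}\limsup_{k\to\infty}\int J_k\ud\mu\\
&\overset{(b)}{\le}\int J\ud\mu
\overset{(c)}{\le}D(0)-\int_0^1D(f(\alpha))\ud\alpha .
\end{align*}
Here $(a)$ is Lemma~\ref{lem:mix}. Inequality $(b)$ is the reverse Fatou lemma, which applies because $J_k(s)\le\min\{\log|\mathcal X|,s\}$ and this function has $\mu$-integral at most $D(0)$. Inequality $(c)$ follows from \eqref{eq:J}, Tonelli's theorem, and Lemma~\ref{lem:mix}. This proves \eqref{eq:out}. \qed

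\begin{remark}
The proof also avoids two steps of \cite{GOS23} that do not hold as written. Equation (36) there treats the channel outputs of different sub-blocks as independent, which can fail when an encoder reuses earlier source symbols. Conditioning on $X^{in}$ replaces that step. Inequality (49) there enlarges the range of a subtracted maximum, which changes the bound in the wrong direction. Allowing $j<i$ in \eqref{eq:tail} supplies the missing range.
\end{remark}

\subsection{Proof of Theorem \ref{thm:in}}\label{sec:in}
Write $F=\Gin$, $f=\hat F'$, and $c=\sup_\beta((C_2-C_1)G(\beta)-L(\beta)/\ell)$. Then
\[
F-C_1G=\big((C_2-C_1)G-c\big)^+\le L/\ell .
\]
Fix $k$, and let $a_i$ and $\hat a_i$ be the increments of $F$ and $\hat F$ from $(i-1)/k$ to $i/k$. The last display gives
\begin{equation}\label{eq:incr}
C_1r_i\le a_i\le C_2r_i,\qquad \ell\sum_{j=1}^i(a_j-C_1r_j)\le L\left(\tfrac ik\right).
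\end{equation}
Fix $\theta\in(0,1)$ and $\epsilon>0$, let $n$ be large, and put
\[
b_i=\big\lfloor\theta^2NF(i/k)\big\rfloor,\qquad \hat b_i=\big\lfloor\theta^2N\hat F(i/k)\big\rfloor .
\]

\emph{Source Coding}:
By Theorem~\ref{thm:rd}, compress sub-block $i$ into $\hat b_i-\hat b_{i-1}$ bits with distortion at most $D(\theta^2k\hat a_i)+\epsilon$. Concatenate these descriptions into one string. The message of encoder $i$ consists of bits $b_{i-1}+1,\ldots,b_i$ of the string. It is a function of $X^{in}$ because $b_i\le\hat b_i$. The messages cover the whole string because $b_k=\hat b_k$, by Lemma~\ref{lem:env}(i).

\emph{Channel Coding}:
If $a_i>0$, then by \eqref{eq:incr} we have $r_i>0$, and the pair
\[
R=\theta a_i/r_i,\qquad R_L=\theta\ell(a_i/r_i-C_1)+\epsilon
\]
satisfies \eqref{eq:region}. Encoder $i$ uses the code of Lemma~\ref{lem:exp} for this pair, with length $\lfloor Nr_i\rfloor$. The code has at least $2^{\theta Na_i-O(1)}\ge2^{b_i-b_{i-1}}$ messages, which is enough. Let $q_i$ be its PMF. Whatever the message, the law of $Z_{m_{i-1}+1}^{m_i}$ has divergence from $q_i$ at most
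\begin{equation}\label{eq:div}
N\big[\theta\ell(a_i-C_1r_i)+2\epsilon r_i\big].
\end{equation}
If $a_i=0$, the message is empty and encoder $i$ sends a fixed word. Taking $q_i$ to be the resulting output law, we have the bound \eqref{eq:div} trivially.

\emph{Leakage}:
Given $X^{in}=x$, the first $i$ messages are fixed and the corresponding blocks of $Z^{m_i}$ are independent. For any PMF $q$ we have $I(X^{in};Z^{m_i})\le\E\,\KL(p_{Z^{m_i}|X^{in}}\|q)$. So, by \eqref{eq:div} and \eqref{eq:incr},
\begin{equation}\label{eq:leakbound}
\frac1NI(X^{in};Z^{m_i})\le\frac1N\max_x\KL\big(p_{Z^{m_i}|X^{in}=x}\,\big\|\,q_1\times\cdots\times q_i\big)
\le\theta L\left(\tfrac ik\right)+2\epsilon G(1).
\end{equation}

\emph{Distortion}:
The receiver decodes the $k$ messages and applies the source decoders to the resulting string. The string is correct with probability tending to $1$, and $d$ is bounded on the finitely many reconstruction letters in use. Hence the left side of \eqref{eq:dist} is at most $\frac1k\sum_iD(\theta^2k\hat a_i)+\epsilon$. As $\theta\to1$ and $\epsilon\to0$, this tends to
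\[
\frac1k\sum_{i=1}^kD\bigg(k\int_{(i-1)/k}^{i/k}f\bigg)\le\int_0^1D(f(\alpha))\ud\alpha\le\bar d,
\]
by Jensen's inequality and \eqref{eq:in}. Letting $\theta\to1$ and $\epsilon\to0$ slowly enough with $n$ gives one sequence of codes that satisfies \eqref{eq:dist} and \eqref{eq:leak}.

Finally, if $L(1/k)>0$, choose the parameters so that $2\epsilon G(1)\le(1-\theta)L(1/k)$. Then the right side of \eqref{eq:leakbound} is at most $L(i/k)$. For the finitely many small $n$ not covered by the construction, send a fixed word. \qed

\begin{remark}
The sign of $C_1$ is not specified in \cite{GOS23}, but $F\ge0$ is required there. If $C_1<0$, this forces $F=(C_2G-c)^+$. Then $F$ is still regular and \eqref{eq:incr} still holds. The proof above gives achievability in this case too, once the factor $\theta$ is removed from $R_L$, \eqref{eq:div}, and \eqref{eq:leakbound}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
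The outer bound of \cite{GOS23} reduces to the inequality \eqref{eq:tail} and the fact that a line above a function is also above its concave envelope. The inner bound, for randomized encoders, asymptotic leakage, and finite-valued distortion, reduces to cutting one bit string at two sets of points and using wiretap codes that protect every message. We have not addressed the gap between the bounds for general wiretap channels.

\begin{thebibliography}{12}

\bibitem{GOS23}
H.~Ghourchian, T.~J. Oechtering, and M.~Skoglund, ``Secure block joint source-channel coding with sequential encoding,'' arXiv:2305.06038, 2023.

\bibitem{Shannon59}
C.~E. Shannon, ``Coding theorems for a discrete source with a fidelity criterion,'' \emph{IRE Nat. Conv. Rec.}, part 4, 1959.

\bibitem{Wyner75}
A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, pp. 1355--1387, 1975.

\bibitem{CK78}
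I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, pp. 339--348, 1978.

\bibitem{GSOS21}
H.~Ghourchian, P.~A. Stavrou, T.~J. Oechtering, and M.~Skoglund, ``Secure block source coding with sequential encoding,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~2, no.~1, pp. 32--48, 2021; arXiv:2108.13295.

\bibitem{Kramer11}
G.~Kramer, ``Teaching IT: An identity for the Gelfand--Pinsker converse,'' \emph{IEEE Inf. Theory Soc. Newsletter}, vol.~61, no.~4, 2011.

\bibitem{HK14}
J.~Hou and G.~Kramer, ``Effective secrecy: Reliability, confusion and stealth,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014; arXiv:1311.1411.

\bibitem{HLP29}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, ``Some simple inequalities satisfied by convex functions,'' \emph{Messenger Math.}, vol.~58, pp. 145--152, 1929.

\bibitem{Veinott71}
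A.~F. Veinott, Jr., ``Least $d$-majorized network flows with inventory and statistical applications,'' \emph{Management Sci.}, vol.~17, no.~9, pp. 547--567, 1971.

\bibitem{AS16}
P.~T. Akhil and R.~Sundaresan, ``A survey of algorithms for separable convex optimization with linear ascending constraints,'' arXiv:1608.08000, 2016.

\bibitem{HM16}
M.~Hayashi and R.~Matsumoto, ``Secure multiplex coding with dependent and non-uniform multiple messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~5, 2016; arXiv:1202.1332.

\bibitem{EK11}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\end{thebibliography}
\end{document}
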